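# User-Level Pure DP-SCO in Every Geometry via Stable Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In user-level differentially private stochastic convex optimization (DP-SCO), each of $n$ users holds $m$ samples, all of which must be protected together. Published optimal rates concern particular norms and domains. We determine the number of users needed under pure $\varepsilon$-DP for every compact convex domain, every norm, every $m$, every $\varepsilon\le1$ and every target accuracy. The bounds match up to factors polylogarithmic in $nm$, with no hidden dependence on the dimension, no smoothness assumption and no large-sample condition. The answer involves two quantities: the metric entropy of the domain and the fat-shattering dimension of linear functions on it. The part of the privacy cost that decays as $1/\sqrt m$ depends only on the second, which can be far smaller than the first. The main new tool is a cover of the near-optimal points that adapts to the data and yet changes little when one sample changes. The algorithm is not computationally efficient.

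## 1 Introduction

Models trained on personal data can reveal that data [CTW+21], and differential privacy (DP) [DMNS06] is the standard way to limit this risk. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighboring datasets $\mathcal D,\mathcal D'$ and all events $\mathcal O$,

$$\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta. \tag{1}$$

Under *item-level* DP, neighbors differ in one sample. Under *user-level* DP, they may differ in all $m$ samples of one person. We study *pure* user-level DP, meaning $\delta=0$.

**DP-SCO.** Each of $n$ users holds $m$ i.i.d. samples from an unknown distribution $\mathcal P$. The task is to privately minimize $F(x)=\mathbb E_{z\sim\mathcal P}f(x;z)$ over a convex set $\mathcal X\subset\mathbb R^d$, where the losses are convex and Lipschitz.

For $m=1$ in Euclidean space, the optimal excess risk is $\tilde\Theta(1/\sqrt n+\sqrt d/(n\varepsilon))$ under approximate DP and $\tilde\Theta(1/\sqrt n+d/(n\varepsilon))$ under pure DP [BST14, BFTT19, ALD21]. The user-level problem was introduced in [LSA+21]. Its Euclidean rate under approximate DP is $\tilde\Theta(1/\sqrt{nm}+\sqrt d/(n\varepsilon\sqrt m))$ [BS23, GKK+23a, AL24, LLA24]. Recent work extends the pure item-level and approximate user-level rates to heavy tails [Low26a, Low26b].

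Less is known in other geometries. For $m=1$ there are results for $\ell_p$ norms [AFKT21, BGN21], and general upper bounds based on strongly convex regularizers [TTZ14, GLL+23]. At the user level, Ghazi, Kumar, Liu and Manurangsi [GKLM25] study $\ell_1$-Lipschitz losses on the cube. Using robust statistics, they obtain a linear-time algorithm for smooth losses with diagonally dominant Hessians. They ask about other spaces, about removing the Hessian assumption, and about the dependence on $\varepsilon$.

A statistical question underlies all three: *in a given geometry, how many users are needed?* We answer it for pure DP.

### 1.1 Technical Challenges in Pure User-Level DP-SCO

**Two notions of distance.** Suppose one user estimates $F(x)-F(y)$ from their own samples. The error is about

$$\sigma(x,y)/\sqrt m+\|x-y\|/m,$$

where $\sigma(x,y)$ is the $L_2(\mathcal P)$ distance between the losses at $x$ and $y$. The natural approach is to clip these estimates and run the exponential mechanism over a net of $\mathcal X$. This pays for the entropy of the whole net at the rate $1/\sqrt m$. To do better, one must use the fact that near-optimal points have much smaller covers in the distance $\sigma$.

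**Covers that depend on the data.** The distance $\sigma$ is unknown, and a cover computed from the data may change completely when one sample changes. Sampling from a fixed net does not avoid the problem. One $\sigma$-cluster may hold exponentially more net points than another, and then it wins through its size alone.

**Typical and worst-case users.** Concentration within a user's samples holds only for typical datasets, while (1) must hold for all of them. With $\delta=0$, we cannot use a concentration test that fails with small probability.

### 1.2 Our Techniques and Contributions

**Key idea: stable covers.** We start from a net with $e^h$ points and repeatedly divide the weight of each point by the weight of its neighborhood. Suppose the relevant points form $e^k$ clusters. After about $\log(h/k)$ rounds, every relevant point has weight $e^{-O(k)}$ nearby, however uneven the clusters were. The sensitivity of the log-weights grows only by a factor $O(h/k)$.

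**Splitting by magnitude.** Even this factor is too large if we work directly with $\sigma$. We therefore build one cover for each magnitude $t$, based on the fraction of samples on which two losses differ by more than $t$. Large $t$ needs only a coarse net. Small $t$ allows a large fraction, which is insensitive to single samples. At every $t$, these savings pay for the factor $h/k$.

**From items to users.** We average each item-level weight over subsamples. The average is a martingale under random deletions, and an entropy argument bounds its variance. A min–max trimming operation then makes the weight insensitive to every user, while almost never changing it on i.i.d. data.

**Main result and implications.** Let $H(t)$ be the metric entropy of $\mathcal X$, and let $\operatorname{fat}(t)$ be its linear fat-shattering dimension (Section 2). Define

$$n^*(\alpha)=\sup_{t\ge\alpha}\left\{\frac{t^2\operatorname{fat}(t)}{\alpha^2m}+\frac{t\operatorname{fat}(t)}{\alpha\varepsilon\sqrt m}+\Big(1+\frac t{\alpha m}\Big)\frac{H(t)}\varepsilon\right\}. \tag{2}$$

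Excess risk $\alpha/20$ requires $\Omega(n^*(\alpha))$ users (Theorem 4.1). Excess risk $\tilde O(\alpha)$ is attainable with $\tilde O(n^*(\alpha))$ users (Theorem 3.1). Standard estimates of $H$ and $\operatorname{fat}$ give the following examples, for $\alpha$ at most a small constant times the diameter.

| Domain and norm | Number of users, up to logarithms |
|---|---|
| Unit Euclidean ball, $\ell_2$ | $\frac1{\alpha^2m}+\frac{\sqrt d}{\alpha\varepsilon\sqrt m}+\frac d{\alpha\varepsilon m}+\frac d\varepsilon$ |
| Cube $[-1,1]^d$, $\ell_1$ | $\frac{d^2}{\alpha^2m}+\frac{d^{3/2}}{\alpha\varepsilon\sqrt m}+\frac{d^2}{\alpha\varepsilon m}+\frac d\varepsilon$ |
| Ellipsoid with semi-axes $i^{-s}$, $\ell_2$ (fixed $s\ge1$, $d\ge\alpha^{-1/s}$) | $\frac1{\alpha^2m}+\frac1{\alpha\varepsilon\sqrt m}+\frac{\alpha^{-1/s}}\varepsilon$ |

The second row is the geometry of [GKLM25]. For $m\ge d$ and $n\ge\tilde\Omega(d/\varepsilon)$, their approximate-DP lower bound is thus attained with $\delta=0$, for all convex Lipschitz losses.

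Since $\operatorname{fat}(t)=O(H(t))$, the formula simplifies for constant $\varepsilon$. In every geometry, the number of users is then the item-level sample complexity divided by $m$, plus $H(\alpha)$.

**Comparison with prior work.** Pure user-level DP has been studied for learning and hypothesis selection [GKK+23b] and for mean estimation [AKM+25]. An exponential mechanism with clipped scores, in the style of [GKK+23b], puts the entropy in the $1/\sqrt m$ term. On the Euclidean ball this loses up to a factor $\sqrt d$. We know of no published characterization of DP-SCO covering all geometries and all sample sizes, even for $m=1$.

Several ingredients come from earlier work. Localization is due to [FKT20], and the split of a convex loss into a linear part and a nonnegative remainder to [CLY24]. Weak proposals followed by validation appear in [BNS13, LT19]. Our reweighting resembles matrix scaling [Sin64], and its analysis uses ball growing [Awe85]. The martingale variance bound adapts the entropic proof of the level-1 inequality [IMR14].

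**DP and robustness.** Robust estimators are a well-known source of private ones [DL09, AUZ23, HKMN23], and stability under deletions was used for user-level DP in [GKK+23a, GKK+23b]. Our trimming operation is a variant of the monotonization used for black-box functions in [LRSS25].

## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$, a compact convex set $\mathcal X$ of diameter $D$, and $\varepsilon\in(0,1]$.

**Definition 2.1 (Metric entropy).** $H(t)$ is the logarithm of the largest size of a subset of $\mathcal X$ whose pairwise distances exceed $t$.

**Definition 2.2 (Fat-shattering dimension).** $\operatorname{fat}(t)$ is the largest $k$ for which there are vectors $g_1,\dots,g_k$ with $\|g_i\|_*\le1$ and reals $s_1,\dots,s_k$ with the following property. For every $b\in\{\pm1\}^k$, some $x\in\mathcal X$ satisfies $b_i(\langle g_i,x\rangle-s_i)\ge t$ for all $i$.

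Both functions are nonincreasing. If $D>0$, then $\operatorname{fat}(D/2)\ge1$.

**Assumption 2.3.** Each $f(\cdot;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$ with respect to $\|\cdot\|$, and each $f(x;\cdot)$ is integrable.

A convex Lipschitz function on $\mathcal X$ extends to $\mathbb R^d$ with the same constant. Other Lipschitz constants are handled by scaling the norm.

**Notation.** Let $N=nm$, and let $S$ be the multiset of all $N$ items, with repeated items treated as distinct copies. A subscript $S$ or $T$ denotes an average over that multiset. For example, $f_S(x)$ is the empirical loss. Put $f^*=\min_{\mathcal X}f_S$. Let $\nu_t^T(x,y)$ be the fraction of $z\in T$ with $|f(x;z)-f(y;z)|>t$.

An *$\ell$-subsample* is a uniformly random subset of $S$ of size

$$\tau=\lceil \ell N/(N+\ell)\rceil\ge\min\{\ell,N\}/2.$$

The parameter $\ell\ge2$ is an effective sample size and may exceed $N$.

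We write $\operatorname{cl}(y)=\min\{1,\max\{0,y\}\}$ and $\min\emptyset=\infty$. Finally, $\Lambda=C_0\log(2nm)$ for a sufficiently large absolute constant $C_0$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

## 3 Main Algorithm

We first state the guarantee, then give the outer loop and its sub-procedures. The lemmas are proved in Appendix B.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds under Assumption 2.3. Let $\alpha>0$ and $n\ge C\,n^*(\alpha)\log^{16}(2nm)$. Then there is an $(\varepsilon,0)$-user-level DP algorithm whose output satisfies, for every $\mathcal P$,*

$$\mathbb E F(\hat x)-\min_{\mathcal X}F\le C\alpha\log(2n).$$

If $\alpha\ge D$, any fixed point suffices, so assume $\alpha<D$. Let $\kappa=2^J$ be the smallest power of two that is at least

$$\sup_{t\ge\alpha}\Big\{\frac{t\operatorname{fat}(t)}{\alpha\sqrt m}+\Big(1+\frac t{\alpha m}\Big)H(t)\Big\}.$$

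Since $H(\alpha)\ge\log2$, we have $1\le\kappa\le2\varepsilon n^*(\alpha)$. Taking $C\ge2C_0^{16}$ gives $n\varepsilon\ge\Lambda^{16}\kappa$. Set

$$\varepsilon_0=\varepsilon/\Lambda^4,\qquad k_j=2^j,\qquad\gamma_j=2\kappa\alpha\sqrt m/k_j,\qquad r_j=\gamma_j\sqrt m.$$

For $t\ge\alpha$ and $0\le j\le J$, the definition of $\kappa$ gives

$$H(t)\le\kappa\min\{1,\alpha m/t\},\quad H(r_j)\le k_j,\quad\operatorname{fat}(\gamma_j)\le k_j,\quad\gamma_j\ge2\alpha\sqrt m,\quad D\le\gamma_0. \tag{3}$$

The last inequality is trivial if $D<2\alpha$, and otherwise follows from $\operatorname{fat}(D/2)\ge1$.

Fix a maximal $\alpha$-separated set $\Omega\subset\mathcal X$, so that $|\Omega|\le e^\kappa$. For each $t\ge\alpha$, fix a maximal $t$-separated subset $\mathcal N_t\subset\Omega$. It covers $\Omega$ with radius $t$.

**Addresses.** Stage $j$ locates a good point to within about $r_j$ in norm and $\gamma_j$ in $L_2$. For $1\le j\le J$, let $\mathcal T_j=\{2^i\gamma_j: i\in\mathbb Z_{\ge0},\ 2^i\le\sqrt m\}$. A *level-$j$ address* is a tuple $\mathbf c=(c,(c_t)_{t\in\mathcal T_j})$ with $c\in\mathcal N_{r_j}$ and $c_t\in\mathcal N_t$. It determines a ball and a penalty:

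$$B=\{x\in\Omega:\|x-c\|\le r_j\},\qquad Q(x;z)=\frac\alpha{\Lambda^3}\sum_{t\in\mathcal T_j}\frac{t^2}{\gamma_j^2}\,\mathbf 1\{|f(x;z)-f(c_t;z)|>\Lambda t\}.$$

The only level-$0$ address has $B=\Omega$ and $Q=0$. A level-$(J+1)$ address is a point $c\in\Omega$, with $B=\{c\}$, $Q=0$ and $\mathcal T_{J+1}=\emptyset$. In all cases $0\le Q\le\alpha m$.

Write $G=f+Q$. The *value* of an address is $v=\min_BG_S$, and $x^\circ$ denotes a minimizer. The address is *accurate* if $v\le f^*+(\Lambda-1)\alpha$.

> **Algorithm 1: Localization**
> 1. Start from the level-$0$ address.
> 2. For $j=1,\dots,J+1$, draw the next address $\mathbf c'=(c,(c_t)_t)$, of level $j$, with probability proportional to
> $$\exp\Big(\psi(q^{\rm val}_{\mathbf c'})+\sum_{t\in\mathcal T_j}\psi(q^t_{c_t})\Big).$$
> Here $\psi$ is computed by Algorithm 2. The tests $q$ are defined from the current address in (5) and (6).
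> 3. Return the point $\hat x$ given by the last address.

**Robust evaluation of a test.** A *test* with parameters $(\ell,b,\eta)$ maps multisets of $\tau=\lceil\ell N/(N+\ell)\rceil$ items to $[e^{-b},1]$. Its logarithm changes by at most $\eta$ when one item is replaced. The test is *admissible* if

$$1\le b\le n\varepsilon_0,\qquad b\ell\le n^2m\varepsilon_0^2,\qquad\eta\le\min\{1,\varepsilon_0N/\tau\}. \tag{4}$$

For a test $q$, let $\bar q(S')$ be its average over the $\tau$-subsets of $S'$.

> **Algorithm 2: Robust evaluation of an admissible test $q$**
> 1. Put $\lambda=\Lambda\varepsilon_0$. For $V\subseteq[n]$, let $S_{-V}$ be the items of the users outside $V$.
> 2. Set $\phi(V)=\log\bar q(S_{-V})$ if $\lambda|V|<b$, and $\phi(V)=0$ otherwise.
> 3. Return $\psi(q)=\min_{U\subseteq[n]}\max_{V\supseteq U}\{\phi(V)-\lambda|V|+2\lambda|U|\}$.

**Lemma 3.2 (Robust evaluation).** *For an admissible test $q$, Algorithm 2 is well defined, and:*

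1. *Replacing one user changes $\psi(q)$ by at most $2\Lambda\varepsilon_0$.*
2. *If any fixed $S$ is dealt to the users uniformly at random, then for all $y\ge0$,*
$$\Pr[|\psi(q)-\log\bar q(S)|>y]\le e^{-\Lambda/2-y/\varepsilon_0}.$$

**Stable covers.** In the next procedure, $a$ marks the relevant points and $K$ marks the pairs that are close.

> **Algorithm 3: Balancing**
>
> *Input:* reals $1\le k\le h$, a set $\mathcal N$ with $|\mathcal N|\le e^h$, a function $a:\mathcal N\to[e^{-8h},1]$, and a symmetric function $K:\mathcal N^2\to[e^{-8h},1]$.
> 1. Set $I=\lceil\log_2(h/k)\rceil$, $h_0=h$ and $w_0=e^{-h}a$.
> 2. For $i=0,\dots,I-1$, set $h_{i+1}=h_i/2+k+2$ and
> $$w_{i+1}(c)=\frac{w_i(c)}{2e^k\big(e^{-h_i}+\sum_{c'}K(c,c')w_i(c')\big)}.$$
> 3. Return the probability vector $w$ proportional to $w_I$.

**Lemma 3.3 (Stable cover).** *The output of Algorithm 3 has the following properties.*

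1. *Every entry is at least $e^{-9h(I+1)}$.*
2. *If all entries of $\log a$ and $\log K$ change by at most $\eta_0$, then all entries of $\log w$ change by at most $8\eta_0h/k$.*
3. *Suppose $a=e^{-8h}$ outside a union of at most $e^k$ classes, and $K=1$ within each class. Call $c,c'$ adjacent if $K(c,c')>e^{-8h}$. If $a(c^\circ)=1$, then the points within $I$ steps of $c^\circ$ have total weight at least $e^{-7k}$.*

**The tests of stage $j$.** Let $B,Q,G$ belong to the current address, and let $B',Q'$ belong to a candidate $\mathbf c'$. The *validation test* uses $\ell=\Lambda^{16}\kappa^2m/k_{j-1}$ and is

$$q^{\rm val}_{\mathbf c'}(T)=\exp\big(-\Lambda^5k_{j-1}\operatorname{cl}(\Delta_T/\alpha-3)\big),\qquad\Delta_T=\min_{B\cap B'}(G_T+Q'_T)-\min_BG_T. \tag{5}$$

The *proposal tests* use $\ell=\Lambda^{16}\kappa m$. For $t\in\mathcal T_j$ and $c\in\mathcal N_t$, put

$$\theta=\Lambda\gamma_j^2/t^2,\qquad k=\Lambda^2k_j,\qquad h=2\Lambda^2\kappa\min\{1,\alpha m/t\},$$

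$$e_T(c)=\min\{G_T(x):x\in B,\ \|x-c\|\le t\}-\min_BG_T.$$

Then $q^t_c(T)$ is the weight $w(c)$ returned by Algorithm 3 on $\mathcal N_t$ with

$$a(c)=\exp\Big(-8h\operatorname{cl}\Big(\frac{e_T(c)}{t\theta}-1\Big)\Big),\qquad K(c,c')=\exp\Big(-8h\operatorname{cl}\Big(\frac{\nu^T_{11t}(c,c')}\theta-25\Big)\Big). \tag{6}$$

These inputs are valid: (3) gives $|\mathcal N_t|\le e^h$, and $t\le r_j$ gives $1\le h/k\le2\kappa/k_j$.

**Privacy proof.** It remains to check (4) and compose the stages.

**Lemma 3.4 (Privacy guarantee).** *For every current address, all the tests above are admissible. Algorithm 1 is $(\varepsilon,0)$-user-level DP.*

**Utility proof.** The next three lemmas hold for every fixed $S$. The first says that, near an accurate address, a subsample cannot make a bad point look good.

**Lemma 3.5 (Local deviation).** *Take an accurate level-$j$ address, where $0\le j\le J$, and let $\alpha\le u_0\le\alpha\kappa/k_j$. Let $T$ be an $\ell$-subsample with $\ell=\Lambda^{16}\kappa^2m\alpha/(k_ju_0)$. With probability at least $1-e^{-\Lambda^5k_j}$,*

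$$G_T(x)-G_T(x^\circ)\ge\tfrac12(G_S(x)-v)-u_0\quad\text{for all }x\in B. \tag{7}$$

**Lemma 3.6 (Proposals).** *Suppose stage $j\le J$ starts from an accurate address, and let $t\in\mathcal T_j$. Call $c\in\mathcal N_t$ good if $\nu^S_{\Lambda t}(x^\circ,c)\le\Lambda^2\gamma_j^2/t^2$. Then*

$$\sum_{c\text{ good}}\bar q^t_c(S)\ge\tfrac12e^{-7\Lambda^2k_j}.$$

The *ideal process* is Algorithm 1 with each $\psi(q)$ replaced by $\log\bar q(S)$. It does not depend on which user holds which item.

**Lemma 3.7 (One stage).** *Suppose a stage of the ideal process starts from an accurate address of value $v$. With probability at least $1-e^{-\Lambda}$, it returns an address of value at most $v+11\alpha$.*

**Lemma 3.8 (Utility guarantee).** *On i.i.d. data, Algorithm 1 has expected excess population risk $O(\alpha\log(2n))$.*

Theorem 3.1 follows from Lemmas 3.4 and 3.8.

## 4 Lower Bound

Each term of (2) is necessary in every geometry.

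**Theorem 4.1.** *For every $\mathcal X$ and $\|\cdot\|$ there is a loss satisfying Assumption 2.3 with the following property. If an $(\varepsilon,0)$-user-level DP algorithm has expected excess risk at most $\alpha/20$ for every $\mathcal P$, then $n=\Omega(n^*(\alpha))$.*

We use two families of losses. Distance functions $\|x-z\|$, seen on an $\alpha/t$ fraction of the samples, give the entropy terms. Absolute losses on a shattered set give the other two terms. The arguments are standard packing and Fano bounds [HT10, ASZ21], and appear in Appendix C.

## 5 Conclusion

Metric entropy and linear fat-shattering dimension together determine the user complexity of pure DP-SCO. Three limitations remain.

- **Running time.** Our algorithm enumerates nets and subsets, so it takes exponential time. It does not improve the running times of [LLA24, GKLM25].
- **Approximate DP.** The upper bound also holds for $\delta>0$, but the entropy terms can then be reduced. We do not characterize that case.
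- **Logarithmic factors.** We have not optimized the exponent $16$ or the logarithmic loss in accuracy.

## A Preliminaries

### A.1 Differential Privacy

If replacing one user changes each score $s(c)$ by at most $\Delta$, then sampling $c$ proportionally to $e^{s(c)}$ is $(2\Delta,0)$-DP [MT07]. Pure privacy parameters add under adaptive composition.

### A.2 Concentration and Covering

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [Hoe63, Theorem 4]. In particular, Bernstein's inequality holds without replacement.

**Lemma A.1.** *Let $T$ be an $\ell$-subsample, and suppose $|\varphi|\le M$ and $(\varphi^2)_S\le s^2$. With probability at least $1-2e^{-y}$,*

$$|\varphi_T-\varphi_S|=O\big(s\sqrt{y/\ell}+My/\tau\big).$$

*If $\varphi\ge0$, then with the same probability $|\varphi_T-\varphi_S|\le\varphi_S/2+O(My/\tau)$.*

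*Proof.* If $\tau\le N/2$, then $\tau\ge\ell/2$, and this is Bernstein's inequality. Otherwise, apply Bernstein's inequality to $S\setminus T$ and use $(N-\tau)/\tau^2\le4/\ell$. For the last claim, take $s^2=M\varphi_S$ and use $\tau\le2\ell$ and the AM–GM inequality. ∎

**Lemma A.2** ([ABCH97], rescaled). *Let $0<t\le D$ and $k\ge1$. Suppose $V\subseteq[-D,D]^N$ shatters at most $k$ coordinates with margin $t$. Then $V$ is a union of $\exp(O(k\log^2(2ND/t)))$ sets of $\ell_\infty$-diameter at most $8t$.*

By (3), $D/\alpha\le2n\sqrt m$. Hence, given any $N$ vectors $g_i$ in the dual unit ball and any $t\ge\alpha$, we can partition $\mathcal X$ into at most

$$\exp\big(\tfrac12\Lambda^2\max\{1,\operatorname{fat}(t)\}\big) \tag{8}$$

parts, within each of which $\max_i|\langle g_i,x-y\rangle|\le8t$. We call these parts *$t$-classes*. For $t>D/2$, one class suffices.

### A.3 Optimization

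**Lemma A.3** (see [CLY24]). *Let $x^*$ minimize $F$ over $\mathcal X$. There is a measurable $g$ with $\|g(z)\|_*\le1$ and $\langle\mathbb Eg,x-x^*\rangle\ge0$ on $\mathcal X$, such that*

$$R(x;z)=f(x;z)-f(x^*;z)-\langle g(z),x-x^*\rangle$$

*is nonnegative and $2$-Lipschitz in $x$. In particular, $\mathbb ER(x;z)\le F(x)-F(x^*)$ on $\mathcal X$.*

*Proof.* By optimality, some $\bar g\in\partial F(x^*)$ has $\langle\bar g,x-x^*\rangle\ge0$ on $\mathcal X$. Every element of $\partial F(x^*)$ is the expectation of a measurable selection $g(z)\in\partial f(x^*;z)$ [Ber73]. ∎

In Sections B.4 and B.5, we apply Lemma A.3 to the empirical distribution of $S$, and form $t$-classes from the resulting vectors $g(z)$. Thus $R_S(x)\le f_S(x)-f^*$.

## B Proofs for Section 3

Every subsample used by Algorithm 1 or Lemma 3.5 has $\ell\ge\Lambda^{16}\kappa m$. Since also $N\ge\Lambda^{16}\kappa m$, these subsamples satisfy

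$$\tau\ge\Lambda^{16}\kappa m/2. \tag{9}$$

### B.1 Proof of Lemma 3.2

*The averages are defined.* By (4), $N^2/\ell\ge mb/\varepsilon_0^2\ge2$. Therefore

$$N-\tau=\lfloor N^2/(N+\ell)\rfloor\ge\min\{N,N^2/\ell\}/4.$$

If $\lambda|V|<b$, then (4) gives $m|V|\le\min\{N,N^2/\ell\}/\Lambda\le(N-\tau)/2$. So $S_{-V}$ has more than $\tau$ items.

*Sensitivity.* Suppose two datasets differ in user $i$, and let $U$ attain the minimum for the first. Use $U\cup\{i\}$ for the second. The maximum now runs over fewer sets $V$, and on these the two functions $\phi$ agree. So $\psi$ increases by at most $2\lambda$. Symmetry gives the first claim.

*Reduction to deletions.* Let

$$Y=\max_V\{|\phi(V)-\phi(\emptyset)|-\lambda|V|\}\ge0.$$

Taking $U=\emptyset$ shows that $\psi\le\phi(\emptyset)+Y$. Taking $V=U$ shows that $\psi\ge\phi(\emptyset)-Y$. It thus suffices to bound the tail of $Y$. Sets with $\lambda|V|\ge b$ do not contribute, because $\phi\in[-b,0]$.

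*Deleting one item.* Let $S'\subseteq S$ have size $M\ge N-(N-\tau)/2$, and put $\rho=\tau/M$. Then $\rho\le2\tau/N$ and $\rho/(1-\rho)=O(\ell/N)$. For $z\in S'$, define

$$X_z=\bar q(S'\setminus\{z\})/\bar q(S').$$

Deleting a uniform item and then taking a uniform $\tau$-subset gives a uniform $\tau$-subset $T$ of $S'$. Hence $\mathbb E_zX_z=1$.

Swapping $z$ with a uniform item outside $T$ shows that $\mathbb E[q(T)\mid z\in T]$ and $\mathbb E[q(T)\mid z\notin T]$ are within a factor $e^\eta$. Since $\eta\le1$,

$$|X_z-1|=O(\rho\eta)=O(\varepsilon_0). \tag{10}$$

To bound the variance, let $\mu$ be the law on $\tau$-subsets of $S'$ that is proportional to $q$. Its relative entropy from the uniform law is at most $b$. Put

$$\beta_z=\mu(z\in T)-\rho=(1-\rho)(1-X_z),\qquad\bar\rho=\min\{\rho,1-\rho\}.$$

Then $\sum_z\beta_z=0$, and $|\beta_z|=O(\bar\rho)$ by (10). Choose an absolute constant $0<c\le1/2$ such that $\xi_z=c\beta_z/\bar\rho$ lies in $[-1,1]$.

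Apply Hoeffding's comparison to the smaller of $T$ and its complement, and use $e^u\le1+u+u^2$ on $[-1,1]$. For uniform $T$, this gives

$$\log\mathbb E\exp\Big(\sum_{z\in T}\xi_z\Big)\le\bar\rho\sum_z\xi_z^2.$$

The variational formula for relative entropy now yields

$$\frac c{\bar\rho}\sum_z\beta_z^2=\mathbb E_\mu\sum_{z\in T}\xi_z\le b+\frac{c^2}{\bar\rho}\sum_z\beta_z^2.$$

Thus $\sum_z\beta_z^2=O(\bar\rho b)$, and by (4),

$$\mathbb E_z(X_z-1)^2=O\Big(\frac{\rho b}{(1-\rho)M}\Big)=O\Big(\frac{\ell b}{N^2}\Big)=O(\varepsilon_0^2/m). \tag{11}$$

*Deleting users.* By (10), (11) and Taylor's theorem, $\mathbb E_zX_z^{\pm1/\varepsilon_0}\le e^{O(1/m)}$. Deleting a fixed set $V$ of users amounts to $m|V|$ successive uniform deletions. So, for $\lambda|V|<b$,

$$\mathbb E\exp\big(\pm(\phi(V)-\phi(\emptyset))/\varepsilon_0\big)\le e^{O(|V|)}.$$

Markov's inequality and a union bound give

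$$\Pr[Y>y]\le\sum_{i\ge1}2n^ie^{(O(1)-\Lambda)i-y/\varepsilon_0}\le e^{-\Lambda/2-y/\varepsilon_0}.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.3

The entries of $w_0$ are within a factor $e^{8h}$ of one another, and so are the denominators in each round. Together with $|\mathcal N|\le e^h$, this gives the first claim.

If $\log w_i$ changes by at most $s_i$, then $\log w_{i+1}$ changes by at most $2s_i+\eta_0$. Hence $s_I\le2^{I+1}\eta_0\le4\eta_0h/k$. Normalization at most doubles this, which gives the second claim.

For the third claim, note that $h_i\le2^{-i}h+6k$ and $I\le h/k$. Therefore

$$h_i\le7h,\qquad h_I\le7k,\qquad\sum_{i<I}h_i\le8h.$$

We first show that $w_i$ has total mass at most $1$. This is clear for $i=0$. For $i\ge1$, each class has mass at most $1/(2e^k)$, since its previous mass appears in the denominator of each of its members. Each point outside the classes has weight at most $e^{-9h}e^{8h}/2$. The two kinds of points each contribute at most $1/2$.

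Let $M_i(s)$ be the $w_i$-mass within $s$ steps of $c^\circ$. We prove by induction that $M_i(i)\ge e^{-h_i}$. The case $i=0$ is immediate. If the claim holds for $i$, then

$$e^{-h_i}\le M_i(i)\le M_i(i+1)\le M_i(i+2)\le1.$$

So some $s\in\{i,i+1\}$ has $M_i(s+1)\le e^{h_i/2}M_i(s)$. For every $c$ within $s$ steps of $c^\circ$,

$$e^{-h_i}+\sum_{c'}K(c,c')w_i(c')\le e^{-h_i}+M_i(s+1)+e^{-8h}\le3M_i(s+1).$$

Consequently,

$$M_{i+1}(i+1)\ge\frac{M_i(s)}{6e^kM_i(s+1)}\ge e^{-h_i/2-k-2}=e^{-h_{i+1}}.$$

Thus $M_I(I)\ge e^{-7k}$, and normalization can only increase this mass. ∎

### B.3 Proof of Lemma 3.4

Fix $x_0\in B$. Subtracting $f(x_0;z)$ from $G(\cdot;z)$ changes neither $\Delta_T$ nor $e_T(c)$. After this subtraction, all per-item values on $B$ are $O(r_{j-1})$, since penalties are at most $\alpha m\le r_{j-1}$. Whether a minimum is over an empty set does not depend on $T$. So replacing one item changes each finite $\Delta_T$ or $e_T(c)$ by $O(r_{j-1}/\tau)$.

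A validation test therefore has

$$b=\Lambda^5k_{j-1},\qquad\eta=O\Big(\frac{br_{j-1}}{\alpha\tau}\Big)=O(\Lambda^5\kappa m/\tau).$$

For a proposal test, $\nu^T_{11t}$ changes by at most $1/\tau$. Using $t\le r_j$ and $h\le2\Lambda^2\kappa\alpha m/t$, the entries of $\log a$ and $\log K$ change by

$$O\Big(\frac{hr_j}{t\theta\tau}\Big)=O(\Lambda k_jm/\tau).$$

Since $h/k\le2\kappa/k_j$, Lemma 3.3 gives $\eta=O(\Lambda\kappa m/\tau)$ and allows $b=2\Lambda^3\kappa$.

Every test thus has

$$b\le\Lambda^5\kappa,\qquad b\ell\le\Lambda^{21}\kappa^2m,\qquad\eta\le\Lambda^6\kappa m/\tau.$$

Condition (4) follows from (9) and $n\varepsilon_0\ge\Lambda^{12}\kappa$.

There are at most $\Lambda$ stages, and each score is a sum of at most $\Lambda$ values of $\psi$. By Lemma 3.2, the total privacy parameter is at most $4\Lambda^3\varepsilon_0\le\varepsilon$. ∎

### B.4 Proof of Lemma 3.5

Fix $u\in\{u_0,2u_0,4u_0,\dots\}$ and let $A=\{x\in B:G_S(x)\le v+u\}$. Since $G_S-v\le D+\alpha m$ on $B$, at most $\Lambda$ values of $u$ are needed. Accuracy gives

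$$R_S(x)+Q_S(x)\le G_S(x)-f^*\le\Lambda u\qquad(x\in A). \tag{12}$$

*Partitions.* Define nested partitions $\Pi_j,\dots,\Pi_{J+1}$ of $A$ as follows. Let $\Pi_j=\{A\}$. For $j<i\le J$, refine $\Pi_{i-1}$ by the nearest point of $\mathcal N_{r_i}$ and by the $\gamma_i$-class. Let $\Pi_{J+1}$ consist of singletons. By (3) and (8), $|\Pi_i|\le e^{2\Lambda^2k_i}$.

Let $x,y$ lie in one part of $\Pi_i$, where $i\le J$, and put $\varphi=G(x;\cdot)-G(y;\cdot)$. We claim that

$$|\varphi|\le3r_i,\qquad(\varphi^2)_S\le\Lambda^7\gamma_i^2u/\alpha. \tag{13}$$

The first bound follows from $\|x-y\|\le2r_i$. For the second, (12) shows that the difference of the penalties has mean square at most $2\alpha m\Lambda u\le\Lambda\gamma_i^2u/\alpha$. It remains to bound $\zeta(z)=|f(x;z)-f(y;z)|$.

- Suppose $i>j$. The linear parts differ by at most $8\gamma_i$. The remainders are nonnegative and differ by at most $4r_i$. By (12), their difference has mean square at most $8r_i\Lambda u$. Since $r_i\le\gamma_i^2/\alpha$, we get $(\zeta^2)_S=O(\Lambda\gamma_i^2u/\alpha)$.
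- Suppose $i=j=0$. Then $\zeta\le D\le\gamma_0$.
- Suppose $i=j\ge1$. If $\zeta(z)>2\Lambda\gamma_j$, then, because $\zeta\le2r_j$, some $t\in\mathcal T_j$ has $2\Lambda t<\zeta(z)\le4\Lambda t$. At least one of $f(x;z)$ and $f(y;z)$ is then more than $\Lambda t$ from $f(c_t;z)$. So for every $z$,
$$\zeta(z)^2\le4\Lambda^2\gamma_j^2+16\Lambda^5\gamma_j^2\,(Q(x;z)+Q(y;z))/\alpha.$$
By (12), $(\zeta^2)_S=O(\Lambda^6\gamma_j^2u/\alpha)$.

This proves (13).

*Chaining.* Choose a representative of each part, with $x^\circ$ representing $A$. Link each representative to that of its parent. There are at most $e^{4\Lambda^2k_i}$ links between levels $i$ and $i+1$, and each satisfies (13).

Apply Lemma A.1 to each such link with $y=2\Lambda^5k_i$. Using (9), $\gamma_i^2k_i\le4\kappa^2\alpha^2m/k_j$ and $r_ik_i=2\kappa\alpha m$, its deviation is

$$O\Big(\sqrt{\frac{\Lambda^{12}\gamma_i^2k_iu}{\alpha\ell}}+\frac{\Lambda^5r_ik_i}\tau\Big)=O\Big(\frac{\sqrt{uu_0}}{\Lambda^2}+\frac\alpha{\Lambda^{11}}\Big)=O(u/\Lambda^2).$$

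The total failure probability, over all links and all $u$, is at most $e^{-\Lambda^5k_j}$. On the complementary event, summing at most $\Lambda$ links gives

$$G_T(x)-G_T(x^\circ)\ge G_S(x)-v-u/4\qquad(x\in A).$$

For a given $x$, take the smallest $u$ with $x\in A$. Then $u\le\max\{u_0,2(G_S(x)-v)\}$, and (7) follows. ∎

### B.5 Proof of Lemma 3.6

Apply Lemma 3.5 at level $j-1$ with $u_0=\alpha\kappa/k_{j-1}=\gamma_j/\sqrt m$. Since $t\le r_j$,

$$t\theta\ge\Lambda u_0\ge\Lambda\alpha,\qquad\theta\ge1/m.$$

Also apply Lemma A.1 with $y=\Lambda\kappa$ to all pairs in $\mathcal N_t$. With probability at least $1/2$, the subsample satisfies (7), and every pair satisfies

$$\nu^T_{11t}\le2\nu^S_{11t}+\theta,\qquad\nu^S_{11t}\le2\nu^T_{11t}+\theta. \tag{14}$$

Fix such a $T$. We check the hypotheses of Lemma 3.3(3).

Let $c^\circ\in\mathcal N_t$ be within $t$ of $x^\circ$. By (7), $e_T(c^\circ)\le u_0\le t\theta$, so $a(c^\circ)=1$.

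If $a(c)>e^{-8h}$, then some $x_c\in B$ within $t$ of $c$ has $G_T(x_c)-G_T(x^\circ)\le2t\theta$. By (7) and accuracy,

$$R_S(x_c)\le2(2t\theta+u_0)+\Lambda\alpha\le6t\theta.$$

Group these points $c$ by the $t$-class of $x_c$. Since $\operatorname{fat}(t)\le k_j$, there are at most $e^k$ groups. For $c,c'$ in one group and $z\in S$,

$$|f(c;z)-f(c';z)|\le10t+R(x_c;z)+R(x_{c'};z).$$

Markov's inequality gives $\nu^S_{11t}(c,c')\le12\theta$. By (14), $\nu^T_{11t}(c,c')\le25\theta$, so $K(c,c')=1$.

Lemma 3.3 now gives weight at least $e^{-7k}$ to the points within $I$ steps of $c^\circ$. By (14), adjacent points have $\nu^S_{11t}\le53\theta$. A union bound along the path shows that each such point $c$ satisfies

$$\nu^S_{(11I+1)t}(x^\circ,c)\le53I\theta.$$

As $I=O(\log(2n))$, both $11I+1$ and $53I$ are at most $\Lambda$. So these points are good. Averaging over $T$ finishes the proof. ∎

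### B.6 Proof of Lemma 3.7

In stage $j$, a candidate has ideal weight

$$W(\mathbf c')=\bar q^{\rm val}_{\mathbf c'}(S)\prod_{t\in\mathcal T_j}\bar q^t_{c_t}(S).$$

The validation subsample satisfies (7) with $u_0=\alpha$, except with probability $e^{-\Lambda^5k_{j-1}}$.

*Good candidates.* Choose the first entry of $\mathbf c'$ so that $x^\circ\in B'$, and choose each $c_t$ good. Then $Q'_S(x^\circ)\le\alpha|\mathcal T_j|/\Lambda\le\alpha$. By Markov's inequality, $Q'_T(x^\circ)\le2\alpha$ with probability at least $1/2$. Together with (7), this gives $\Delta_T\le3\alpha$. Hence $\bar q^{\rm val}_{\mathbf c'}(S)\ge1/3$, and Lemma 3.6 yields

$$\sum_{\mathbf c'}W(\mathbf c')\ge\tfrac13\big(\tfrac12e^{-7\Lambda^2k_j}\big)^{\Lambda}. \tag{15}$$

This includes the case $j=J+1$, where the product is empty.

*Bad candidates.* Fix a candidate of value greater than $v+11\alpha$. By Lemma A.1 with $y=2\Lambda^5\kappa$, and (9), we have $Q'_S\le2Q'_T+\alpha$ throughout $\Omega$, except with probability $e^{-\Lambda^5\kappa}$.

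Suppose this bound and (7) hold, but $\Delta_T<4\alpha$. Then some $x\in B\cap B'$ satisfies

$$\tfrac12(G_S(x)-v)-\alpha+\tfrac12(Q'_S(x)-\alpha)<4\alpha.$$

Since $Q\ge0$, it follows that $f_S(x)+Q'_S(x)<v+11\alpha$, a contradiction. Therefore $\bar q^{\rm val}_{\mathbf c'}(S)\le3e^{-\Lambda^5k_{j-1}}$.

The first entry of an address has at most $e^{k_j}$ choices, and each family of proposal weights sums to $1$. So the bad candidates have total weight at most $3e^{k_j-\Lambda^5k_{j-1}}$. Dividing by (15) gives a probability of at most $e^{-\Lambda}$. ∎

### B.7 Proof of Lemma 3.8

*Coupling with the ideal process.* Condition on $S$. The assignment of items to users is then uniformly random. Fix a current address, and let $\widetilde W$ denote the weights used by Algorithm 1.

For each candidate, $|\log(\widetilde W/W)|\le\sum_iY_i$. There are at most $\Lambda$ terms, and each has the tail bound of Lemma 3.2. Hence

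$$\mathbb E|\widetilde W/W-1|\le\sum_i\mathbb E(e^{\Lambda Y_i}-1)\le\frac{\Lambda^2e^{-\Lambda/2}}{1/\varepsilon_0-\Lambda}\le e^{-\Lambda/2}.$$

The total variation distance between the two normalized laws is at most $\sum|\widetilde W-W|/\sum W$. Its expectation is thus at most $e^{-\Lambda/2}$.

Couple the two processes optimally at each stage until they first differ. The ideal trajectory is independent of the assignment, so the preceding bound applies at its current address. The processes therefore differ with probability at most $\Lambda e^{-\Lambda/2}$.

*Empirical risk.* The initial address has value at most $f^*+\alpha$. Since $11J+12\le\Lambda-1$, Lemma 3.7 applies inductively to all stages. Using $D\le2\kappa\alpha\sqrt m$ on the failure events,

$$\mathbb E[f_S(\hat x)-f^*]\le(11J+12)\alpha+2\Lambda e^{-\Lambda/2}D=O(\alpha\log(2n)). \tag{16}$$

*Population risk.* Now apply Lemma A.3 to $\mathcal P$, and write $\bar g=\mathbb Eg$. Let $z'$ be a fresh sample. Swapping $z'$ with an item of the dataset, and using privacy and $R\ge0$, gives

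$$\mathbb ER(\hat x;z')\le e^\varepsilon\,\mathbb ER_S(\hat x).$$

Since $\langle\bar g,\hat x-x^*\rangle\ge0$, we obtain

$$\begin{aligned}\mathbb EF(\hat x)-F(x^*)&\le e^\varepsilon\,\mathbb E\big[\langle\bar g,\hat x-x^*\rangle+R_S(\hat x)\big]\\&\le e^\varepsilon\,\mathbb E[f_S(\hat x)-f^*]+e^\varepsilon\,\mathbb E\sup_{x\in\mathcal X}\langle\bar g-g_S,x-x^*\rangle.\end{aligned}$$

By symmetrization, Dudley's entropy bound and (8), the last expectation is

$$O\Big(\alpha+\sum_{t\in\{\alpha,2\alpha,4\alpha,\dots\},\ t\le D/2}\Lambda t\sqrt{\operatorname{fat}(t)/N}\Big).$$

The first term of (2) gives $t^2\operatorname{fat}(t)/N\le\alpha^2n^*(\alpha)/n\le\alpha^2/\Lambda^{16}$. There are at most $\Lambda$ summands, so this bound is $O(\alpha)$. Together with (16), this proves the lemma. ∎

## C Details of Lower Bound

The loss in Theorem 4.1 has as its data universe all the functions used below.

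Let $\mathcal M_{\mathcal P}$ be the output law of an $(\varepsilon,0)$-user-level DP algorithm on i.i.d. data from $\mathcal P$. For any $\mathcal P_0$,

$$\mathrm{KL}(\mathcal M_{\mathcal P}\|\mathcal M_{\mathcal P_0})\le\min\big\{nm\,\mathrm{KL}(\mathcal P\|\mathcal P_0),\ n\varepsilon\,\mathrm{TV}(\mathcal P^m,\mathcal P_0^m)\big\}. \tag{17}$$

The first bound is data processing. For the second, couple each user optimally. Datasets differing in $s$ users have output divergence at most $\varepsilon s$, and KL is jointly convex.

If $\mathcal P$ is drawn from a finite family, its mutual information $\mathsf I$ with the output is at most the average of the left side of (17). Let $h_2$ denote binary entropy in nats. Fix $t\ge\alpha$, and suppose that the algorithm always has expected excess risk at most $\alpha/20$.

**The entropy terms.** Assume $H(t)>0$, and take $e^{H(t)}\ge2$ points $x_a$ with pairwise distances exceeding $t$. Under $\mathcal P_a$, the loss is $\|x-x_a\|$ with probability $\alpha/t$, and is zero otherwise. Under $\mathcal P_0$, it is always zero. Then

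$$\mathrm{TV}(\mathcal P_a^m,\mathcal P_0^m)\le\min\{1,\alpha m/t\}.$$

The excess risk of $x$ is $(\alpha/t)\|x-x_a\|$. By Markov's inequality, the packing point nearest to $\hat x$ is $x_a$ with probability at least $0.9$. For uniform $a$, Fano's inequality and (17) give

$$0.4H(t)\le0.9H(t)-h_2(0.1)\le\mathsf I\le n\varepsilon\min\{1,\alpha m/t\}.$$

Hence $n\ge0.2\,(1+t/(\alpha m))H(t)/\varepsilon$.

**The shattering terms.** Assume $k=\operatorname{fat}(t)\ge1$. Take $g_i,s_i$ from Definition 2.2, and put $u_i(x)=\langle g_i,x\rangle-s_i$. The compact convex set $u(\mathcal X)$ has support function at least $t\|a\|_1$ in every direction $a$. It therefore contains $[-t,t]^k$.

For $i\in[k]$ and $y\in\{\pm1\}$, let

$$f(x;(i,y))=|u_i(x)-yt|.$$

Put $\beta=\alpha/(2t)$. For $b\in\{\pm1\}^k$, let $\mathcal P_b$ draw $i$ uniformly and then draw $y$ with mean $\beta b_i$. Let $\mathcal P_0$ draw both uniformly. Then $\mathrm{KL}(\mathcal P_b\|\mathcal P_0)\le\beta^2$, and Pinsker's inequality gives $\mathrm{TV}(\mathcal P_b^m,\mathcal P_0^m)\le\beta\sqrt m$.

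Given $i$, the expected loss has minimum $t(1-\beta)$, attained at $u_i=b_it$. All $k$ minima are attained at a common point of $\mathcal X$. If $b_iu_i\le0$, the expected loss is at least $t$. So the excess risk is at least $\alpha/2$ times the fraction of coordinates with $b_iu_i\le0$.

The signs of $u(\hat x)$ therefore estimate a uniform $b$ with expected error fraction at most $0.1$. Apply Fano's inequality to each of the independent bits. Concavity of $h_2$ and (17) give

$$0.36k\le k(\log2-h_2(0.1))\le\mathsf I\le\min\{nm\beta^2,\ n\varepsilon\beta\sqrt m\}.$$

Thus

$$n=\Omega\Big(\frac{t^2\operatorname{fat}(t)}{\alpha^2m}+\frac{t\operatorname{fat}(t)}{\alpha\varepsilon\sqrt m}\Big).$$

Combining the two constructions and taking the supremum over $t\ge\alpha$ proves Theorem 4.1. ∎
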